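# A sharp time–accuracy trade-off for integrating nearly log-concave functions, under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integration over $[0,1]^n$ of a positive, polynomial-time computable function whose logarithm is Lipschitz, with a polynomial constant, and violates concavity by at most $\beta$. Let $\log n\ll k\ll n$, and let $\beta\ge(1+\Omega(1))k$ be polynomially bounded, with mild regularity conditions on $k$ and $\beta$. Assuming the randomized Strong Exponential Time Hypothesis (SETH), the best approximation ratio attainable in time $e^k\,\mathrm{poly}(n)$ is
$$\exp\Big(\big(\tfrac12+o(1)\big)\,n\,\big(\beta/k-1-\ln(\beta/k)\big)\Big).$$
The upper bound is unconditional. For every fixed integer $d\ge1$ and every $\delta>0$, the ratio $2^{n^d}$ is attainable in randomized polynomial time when $\beta=O(n^{d-1}\log n)$, and is NP-hard under randomized reductions when $\beta=n^{d-1+\delta}$.

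## 1 Introduction

Let $F=e^f$ be a positive function on the cube $C=[0,1]^n$, and let $I(F)$ be its integral over $C$. We ask how accurately $I(F)$ can be estimated in a given amount of time, when we are handed a program that evaluates $f$.

Following the volume algorithm of Dyer, Frieze and Kannan ([4]), Applegate and Kannan ([1]) treated functions that satisfy, for all $x,y\in C$ and $\lambda\in[0,1]$,

$$|f(x)-f(y)|\le\alpha\|x-y\|_\infty, \tag{1}$$

$$f(\lambda x+(1-\lambda)y)\ge\lambda f(x)+(1-\lambda)f(y)-\beta. \tag{2}$$

Their algorithm achieves relative error $\epsilon$ in time $e^{2\beta}$ times a polynomial in $n$, $\alpha$, $1/\epsilon$ and the evaluation time. In particular, the problem is easy when $\beta=O(\log n)$.

Koutis ([10]) proved that the dependence on $\beta$ cannot be removed. For polynomially bounded $\alpha$ and $\beta$, the ratio $2^{n^d}$ is NP-hard for every fixed $d$. Counted in the number $n$ of variables, his analysis gives a ratio $2^{\Omega(n^d)}$, for $d\ge2$, with $\beta=O(n^{d+3/2}\log n)$. He also showed that a dependence of $2^{\beta^{1/6-\epsilon}}$ would give a subexponential algorithm for Hamilton Path. This leaves a wide gap to $e^{2\beta}$, and it does not determine what can be achieved with less time. We settle both questions, under SETH, for subexponential time budgets.

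**Definition 1.1.** *An instance consists of $n$, numbers $\alpha,\beta\ge1$ for which (1) and (2) hold, and a program of length at most $t$ that evaluates $f$ at rational points. The evaluation time is bounded by a fixed polynomial in $t$ and the bit length of the point. As in [10], $\mathcal S_j$ is the class of instances with $\alpha\le n^j$. An $R$-approximation algorithm is a randomized algorithm whose output $\hat I$ satisfies $1/R\le\hat I/I(F)\le R$ with probability at least $2/3$. The notation $O^*$ hides factors polynomial in $n,\alpha,\beta,t$.*

We use the hypotheses of [8] for bounded-error randomized algorithms, with $N$ the number of variables. ETH says that for some $\eta>0$, 3-SAT cannot be decided in time $O(2^{\eta N})$. SETH says that for every $\eta>0$ there is a $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\eta)N})$. All our statements concern sufficiently large $n$. For $T\ge1$, put
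$$\psi(T)=T-1-\ln T.$$

**Theorem 1.2.** *Let $k=k(n)$ and $\beta=\beta(n)$ be positive integers computable in time $\mathrm{poly}(n)$. Assume that $k$ is nondecreasing and that*
$$\frac{k(n+1)}{k(n)}\to1,\qquad \frac{k}{\ln n}\to\infty,\qquad \frac kn\to0,\qquad \liminf\frac\beta k>1,\qquad \beta\le n^{O(1)}.$$
*Put $\rho=\frac n2\psi(\beta/k)$ and fix $\delta\in(0,1)$. For instances with parameter $\beta(n)$, the following hold.*

*(a) There is an $e^{(1+\delta)\rho}$-approximation algorithm that runs in time $O^*(e^k)$.*

*(b) Under SETH, no $e^{(1-\delta)\rho}$-approximation algorithm runs in time $O^*(e^k)$, even when $\alpha\le n^3\beta$ and $t$ is polynomial in $n$.*

For example, suppose that $\beta$ itself meets the conditions imposed on $k$. Time $O^*(e^\beta)$ suffices for a ratio arbitrarily close to 1 (Lemma 3.7). On the other hand, $\psi(1/(1-\eta))>\eta^2/2$ for $0<\eta<1$. So under SETH, time $O^*(e^{(1-\eta)\beta})$ does not suffice even for the ratio $e^{\eta^2n/4}$.

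The next statement is in the setting of the main theorem of [10]. It identifies the correct power of $\beta$ for each ratio considered there.

**Corollary 1.3.** *Fix an integer $d\ge1$, and consider $2^{n^d}$-approximation on $\mathcal S_{d+3}$.*

*(a) The problem can be solved in randomized polynomial time if $\beta=O(n^{d-1}\log n)$. For every $\delta>0$, it is NP-hard under randomized reductions on instances with $\beta\le n^{d-1+\delta}$.*

*(b) It can be solved in time $O^*(2^{O(\beta^{1/d}\log\beta)})$. Under ETH, it cannot be solved in time $O^*(2^{o(\beta^{1/d})})$.*

In polynomial time, the best ratio jumps from $1+\epsilon$ to more than $2^{O(n)}$ as soon as $\beta$ is superlogarithmic.

**Corollary 1.4.** *Let $\beta(n)\le n^{O(1)}$ be a positive integer computable in time $\mathrm{poly}(n)$, with $\beta/\ln n\to\infty$. For every $\delta>0$, the ratio $\exp(\delta n\beta/\ln n)$ can be achieved in randomized polynomial time. Under ETH, no polynomial-time algorithm achieves a ratio $\exp(o(n\beta/\ln n))$.*

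These corollaries follow from the same two propositions as the theorem. Unlike the reduction in [10], ours is randomized. Also, our functions are smooth in the sense of (1) but are not everywhere differentiable.

The closest later work that we know of concerns minimization with an evaluation oracle. Belloni, Liang, Narayanan and Rakhlin ([2]) showed that annealing minimizes a function within $\epsilon/n$ of a convex one to error $O(\epsilon)$. Li and Risteski ([12]) showed that polynomially many queries cannot avoid this loss of a factor $n$, up to logarithmic factors. They hide the useful part of the function in a narrow region, and we borrow this idea. Query lower bounds for integrating log-concave functions appear in [6], but they are polynomial. Oracle bounds do not themselves give hardness for functions that come with a program.

The passage from an oracle bound to NP-hardness, through a unique satisfying assignment and a list-decodable code, is due to Dobzinski and Vondrák ([3]), who used it for submodular functions. Talwar ([13]) used codes in a related way for nonconvex optimization. We follow the plan of [3], with a code designed to lose nothing in the leading constant. Its decoder is a form of sequential decoding of random tree codes ([15]). Our algorithm relies on an approximate version of a theorem of Fradelizi, Madiman and Wang ([5], Theorem 2.9), in whose work the function $\psi$ also appears.

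Section 2 describes the ideas, Section 3 contains the proofs, and Section 4 lists what remains open.

## 2 Overview

We reduce from circuit satisfiability. An unsatisfiable circuit yields a function $F_0$ that equals 1 on the standard simplex and decays quickly outside it. A circuit with one satisfying assignment yields a function $F_v$, where the point $v$ of the simplex encodes the assignment.

To form $\ln F_v$, we erect a cone of height $nT$ over the simplex, with its apex above $v$. We then lower the cone by $\beta=KT$ and keep only the part above the original function. The result is within $\beta$ of a concave function. It differs from $\ln F_0$ on a fraction about $e^{-K}$ of the simplex. Yet on a fraction about $T^{-n}$ its value is about $n(T-1)$, so the integral grows by a factor of about $e^{n\psi(T)}$.

The difficulty is to evaluate $F_v$ without knowing $v$. We encode about $e^K$ assignments as sparse points, so that any given $x$ lies in the modified region of only polynomially many of them. These candidates can be listed by searching a tree, and then tested against the circuit. To fit about $e^K$ assignments, rather than $e^{cK}$ with $c<1$, we take the weights in the encoding to be the expected order statistics of exponential random variables.

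The algorithm integrates $F^\theta$ for two values of $\theta$ close to $k/\beta$, which takes time $O^*(e^k)$. It then extrapolates to $\theta=1$. Hölder's inequality bounds $\ln I(F)$ from below, and the Prékopa–Leindler inequality bounds it from above. The two bounds differ by about $n\psi(\beta/k)$, which is the gap produced by the reduction.

## 3 The Proof

### 3.1 Construction and Properties of the Functions $F_0$ and $F_v$

For $x\ge0$, write $|x|=\sum_i x_i$. Inequalities between vectors are coordinatewise. Fix integers $K,\beta$ with $1\le K\le\min(\beta,n/2)$, and put
$$T=\beta/K,\qquad \Lambda=n^2T/K.$$
Call $v\in C$ *admissible* if $|v|=1$ and all its nonzero coordinates are at least $n^{-2}$. For such a $v$, define
$$s_v(x)=\min_{i:\,v_i>0}\frac{x_i}{v_i},\qquad g_v(x)=\min\{nT\,s_v(x),\ \Lambda(1-|x|)\},$$
$$f_0(x)=\min\{0,\ \Lambda(1-|x|)\},\qquad f_v(x)=\max\{f_0(x),\ g_v(x)-\beta\}.$$
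Let $F_0=e^{f_0}$ and $F_v=e^{f_v}$.

**Lemma 3.1.** *Both $f_0$ and $f_v$ satisfy (1) and (2) with parameters $\alpha=n^3T$ and $\beta$. If $f_v(x)\ne f_0(x)$, then $|x|<1$ and $nx\ge Kv$.*

*Proof.* The functions $f_0$ and $g_v$ are concave, as minima of affine functions. Since $s_v\ge0$ on $C$, we have $f_0\le g_v$. Hence $g_v-\beta\le f_v\le g_v$, which gives (2).

The affine functions involved have Lipschitz constants at most $nT\cdot n^2$ or $\Lambda n\le n^3T$ in the norm $\|\cdot\|_\infty$. Taking minima and maxima preserves this bound, which gives (1).

If $|x|\ge1$, then $g_v(x)=f_0(x)$, so $f_v(x)=f_0(x)$. If $|x|<1$ and $f_v(x)\neq f_0(x)=0$, then $nT\,s_v(x)>\beta=KT$, so $nx\ge Kv$. ∎

### 3.2 Evaluating the Hidden Function in Polynomial Time

Let $\Phi'$ be a Boolean circuit with $N$ inputs. Put
$$m=\lceil\ln n\rceil,\qquad b=\Big\lfloor\log_2\frac{m^m}{17\,m!}\Big\rfloor,\qquad B=2^b,\qquad D=\lceil N/b\rceil,\qquad L=mn+2.$$
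From now on $K=mD$, and we continue to assume $K\le\min(\beta,n/2)$. By Stirling's formula, $B\le e^m\le en$ and $b\ln2=m-O(\log m)$. Thus, as $n\to\infty$,

$$m\le K\le(\ln2+o(1))N+m. \tag{3}$$

Consider the complete $B$-ary tree of depth $D$, whose nodes at depth $j$ are the bit strings of length $jb$. A leaf is *accepted* if it consists of a satisfying assignment of $\Phi'$ followed by zeros.

Each node $z$ other than the root receives a random label $(i_1(z),\dots,i_m(z))\in[n]^m$, as follows. Let $r_0=\lceil\log_2(mn)\rceil$ and $r=\max(mr_0,Db+1)$. Identify the nodes with distinct elements of $\mathrm{GF}(2^r)$, and choose a uniformly random polynomial of degree less than $BL$ over this field. Cut $m$ blocks of $r_0$ bits out of its value at $z$, and reduce each block modulo $n$.

The labels of any $BL$ distinct nodes are independent and identically distributed. The entries of one label are also independent, and each takes any given value with probability at most $(1+1/m)/n$. The labeling is described by $\mathrm{poly}(n)$ bits, and each label can be computed in time $\mathrm{poly}(n)$.

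Define weights by
$$u_0=0,\qquad u_j=u_{j-1}+\frac1{m-j+1}\quad(1\le j\le m).$$
Then $\sum_{j=1}^m u_j=m$. With $e_i$ denoting the $i$-th unit vector, we encode a leaf $a$ by
$$v(a)=\frac1K\sum_z\sum_{j=1}^m u_j\,e_{i_j(z)},$$
where $z$ runs over the $D$ nodes on the path to $a$, excluding the root. We have $|v(a)|=Dm/K=1$, and every nonzero coordinate is at least $1/(mK)\ge n^{-2}$. So $v(a)$ is admissible.

For $x\in C$, let $S_j(x)=\{i:nx_i\ge u_j\}$. Call a node $z$ *open for $x$* if $i_j(z)\in S_j(x)$ for every $j$. If $nx\ge Kv(a)$, then all the nodes on the path to $a$, excluding the root, are open for $x$. This holds even when some of their indices coincide.

**Lemma 3.2.** *If $|x|\le1$, then $\prod_{j=1}^m(|S_j(x)|/n)\le m!/m^m$.*

*Proof.* Put $p_j=|S_j(x)|/n$. For each $i$, the sum of $u_j-u_{j-1}$ over those $j$ with $i\in S_j(x)$ is at most $nx_i$. Averaging over $i$ gives
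$$\sum_{j=1}^m\frac{p_j}{m-j+1}\le|x|\le1.$$
By the inequality of arithmetic and geometric means, the product of the $m$ terms on the left is at most $m^{-m}$. That product equals $\prod_jp_j/m!$. ∎

The *search for $x$* is a breadth-first search from the root. To expand a node, it tests each of its $B$ children and queues those that are open for $x$. It stops with an *overflow* as soon as it has found $L$ open nodes. It therefore expands at most $L$ nodes and makes at most $BL$ tests. Call the labeling *good* if no $x\in C$ with $|x|\le1$ causes an overflow.

**Lemma 3.3.** *The labeling is good with probability at least $3/4$.*

*Proof.* Fix $x$ with $|x|\le1$. By Lemma 3.2, every node is open with the same probability
$$p\le(1+1/m)^m\,\frac{m!}{m^m}\le\frac{e}{17B}.$$
The search tests at most $BL$ distinct nodes, each determined by the earlier outcomes. By $BL$-wise independence, every sequence of outcomes has the probability it would have under full independence. An overflow requires $L$ successes in at most $BL$ trials, so its probability is at most
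$$\binom{BL}{L}p^L\le(eBp)^L\le(e^2/17)^L\le2^{-L}.$$
The search depends on $x$ only through the chain $S_1(x)\supseteq\dots\supseteq S_m(x)$. There are at most $(m+1)^n\le2^{mn}$ such chains. A union bound gives failure probability at most $2^{mn-L}=1/4$. ∎

We can now give the program $\Pi$. On input $x$ it proceeds as follows.

1. If $|x|\ge1$, return $f_0(x)$.
2. Run the search for $x$. If it overflows, or reaches no accepted leaf, return $f_0(x)$.
3. Otherwise, take the first accepted leaf $a$ that it reached, and return $f_{v(a)}(x)$.

The program uses exact rational arithmetic and evaluates $\Phi'$ at most $L$ times. It meets Definition 1.1 with $t=\mathrm{poly}(n,|\Phi'|,\log\beta)$, for a fixed polynomial.

**Lemma 3.4.** *If $\Phi'$ is unsatisfiable, then $\Pi$ computes $f_0$. If the labeling is good and $a$ is the only accepted leaf, then $\Pi$ computes $f_{v(a)}$.*

*Proof.* The first claim is immediate. For the second, the output is always $f_0(x)$ or $f_{v(a)}(x)$. Suppose these differ. By Lemma 3.1, $|x|<1$ and $nx\ge Kv(a)$, so the path to $a$ is open. There is no overflow, so the search reaches $a$ and the output is $f_{v(a)}(x)$. ∎

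### 3.3 The Gap Between the Integrals

Recall that $\{x\ge0:|x|\le s\}$ has volume $s^n/n!$. We have
$$F_0(x)=\int_0^\infty\Lambda e^{-\Lambda y}\,\mathbf 1[\,|x|\le1+y\,]\,dy.$$
Since $\Lambda\ge2n$ and $(1+y)^n\le e^{ny}$,

$$I(F_0)\le\frac1{n!}\int_0^\infty\Lambda e^{-(\Lambda-n)y}\,dy\le\frac2{n!}. \tag{4}$$

For $F_v$, put $E=nT$, so that $E^2/\Lambda=\beta$, and let
$$\tau=\frac{1-1/T}{1+E/\Lambda}.$$
The set $\{\tau v+y:\ y\ge0,\ |y|\le1/T\}$ lies in $C$ and has volume $T^{-n}/n!$. On this set $s_v\ge\tau$, and
$$\Lambda(1-|x|)\ge\Lambda(1-1/T-\tau)=E\tau.$$
Hence, on this set,
$$g_v\ge E\tau\ge E(1-1/T)-E^2/\Lambda=n(T-1)-\beta.$$
As $f_v\ge g_v-\beta$, we obtain

$$I(F_v)\ge\frac{e^{\,n\psi(T)-2\beta}}{n!}. \tag{5}$$

**Proposition 3.5.** *Let $K=m\lceil N/b\rceil\le\min(\beta,n/2)$ and $T=\beta/K$, and suppose that*

$$2\ln R\le n\psi(T)-2\beta-2. \tag{6}$$

*Then the satisfiability of a circuit $\Phi$ with $N$ inputs can be decided, with bounded error, using $O(N\log N)$ calls to an $R$-approximation algorithm and $\mathrm{poly}(n,|\Phi|,\beta)$ additional time. The calls have dimension $n$, parameters $\alpha=n^3T$ and $\beta$, and $t=\mathrm{poly}(n,|\Phi|,\log\beta)$.*

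*Proof.* We may increase $R$ until (6) is an equality. The isolation theorem of Valiant and Vazirani ([14]) turns $\Phi$, in randomized polynomial time, into a circuit $\Phi'$ on the same inputs. If $\Phi$ is unsatisfiable, so is $\Phi'$. Otherwise, $\Phi'$ has exactly one satisfying assignment with probability $\Omega(1/N)$.

A trial draws $\Phi'$ and a labeling, builds $\Pi$, and takes the median $\hat I$ of $O(\log N)$ runs of the approximation algorithm. Since $\Pi$ may violate (1) or (2), each run is cut off at the algorithm's time bound. We perform $O(N)$ trials.

If $\Phi$ is unsatisfiable, every trial computes $f_0$. By (4), with probability at least $9/10$ all the trials have $\ln(n!\,\hat I)\le\ln R+1$.

If $\Phi$ is satisfiable, Lemmas 3.3 and 3.4 show that with probability at least $9/10$ some trial computes a function $f_v$. By (5) and (6), that trial has $\ln(n!\,\hat I)\ge\ln R+2$ with probability at least $9/10$. A threshold between the two values decides satisfiability. ∎

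### 3.4 A Matching Algorithm

We first need an integration routine whose dependence on $\beta$ is $e^\beta$. We get it from standard tools: localization, and a comparison of weights in the manner of Holley and Stroock ([7]).

We use the following form of the localization lemma ([9], Section 2). Let $G_1,G_2$ be continuous on $C$, with $\int_CG_1=0$ and $\int_CG_2>0$. Then there are a segment $y_s=(1-s)y_0+sy_1$ in $C$ and a nonnegative affine function $\ell$ on $[0,1]$ such that
$$\int_0^1\ell(s)^{n-1}G_1(y_s)\,ds=0,\qquad\int_0^1\ell(s)^{n-1}G_2(y_s)\,ds>0.$$

**Lemma 3.6.** *Let $f$ satisfy (1) and (2), and let $\pi$ have density $F/I(F)$ on $C$. Every Lipschitz function $h$ satisfies $\mathrm{Var}_\pi h\le ne^\beta\,\mathbb E_\pi\|\nabla h\|_2^2$.*

*Proof.* By mollification we may assume that $h$ is continuously differentiable. We may also assume $\mathbb E_\pi h=0$. If the inequality fails, apply localization to
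$$G_1=hF,\qquad G_2=(h^2-ne^\beta\|\nabla h\|_2^2)F.$$
Put $\omega(s)=\ell(s)^{n-1}F(y_s)$ and $H(s)=h(y_s)$, and let $s_0$ maximize $\omega$. By (2) and the log-concavity of $\ell^{n-1}$, we have $\omega(s)\le e^\beta\omega(s')$ whenever $s'$ lies between $s_0$ and $s$. Using $\int H\omega=0$ and then the Cauchy–Schwarz inequality,
$$\int_0^1H^2\omega\le\int_0^1(H-H(s_0))^2\omega\le\int_0^1\omega(s)\Big|\int_{s_0}^sH'(s')^2\,ds'\Big|\,ds\le e^\beta\int_0^1H'^2\omega.$$
Since $H'(s)^2\le n\|\nabla h(y_s)\|_2^2$, this contradicts the inequality for $G_2$. ∎

**Lemma 3.7.** *For $0<\epsilon\le1$, the number $\ln I(F)$ can be estimated within $\epsilon$, with probability at least $9/10$, in time $O^*(e^\beta)\,\mathrm{poly}(1/\epsilon)$.*

*Proof.* Let $M=\lceil4\alpha/\epsilon\rceil$, and consider the grid $\{0,1/M,\dots,1\}^n$. Let $w(y)$ be the product over the coordinates of $y$ of a factor $1/2$ for a coordinate in $\{0,1\}$, and a factor 1 otherwise. Put
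$$Z=\sum_yw(y)F(y),\qquad\mu(y)=w(y)F(y)/Z.$$

Given $X\in C$, round each coordinate independently to an adjacent multiple of $1/M$, preserving its mean. Call the result $Y$. If $X$ is uniform, then $Y=y$ with probability $w(y)/M^n$. Also, $|f(X)-f(Y)|\le\epsilon/4$. Thus $Z/M^n$ is within a factor $e^{\epsilon/4}$ of $I(F)$. Moreover, if $X$ has law $\pi$, then the law of $Y$ is within a factor $e^{\epsilon/2}$ of $\mu$ at every point.

To sample from $\mu$, use the following chain. At $y$, choose a coordinate uniformly, and propose a uniformly random grid neighbor $y'$ in that direction. Accept with probability $\frac12\min(1,F(y')/F(y))$. The chain is lazy and reversible with respect to $\mu$. For an edge $\{y,y'\}$ in direction $i$, let $w_i$ be the product of the factors of the other coordinates. The stationary flow through this edge is
$$Q(y,y')=\frac{w_i\min(F(y),F(y'))}{4nZ}.$$
The Dirichlet form of a function $h$ on the grid is $\mathcal E(h)=\sum_{\{y,y'\}}Q(y,y')(h(y)-h(y'))^2$.

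Let $X$ have law $\pi$. Obtain $Y_i^+$ and $Y_i^-$ from $Y$ by rounding the $i$-th coordinate of $X$ up and down, respectively. For uniform $X$, these two points would form a given edge in direction $i$ with probability $w_i/M^n$. Under $\pi$ they therefore do so with probability $O(nQ(y,y'))$. Hence
$$V:=\sum_i\mathbb E\big(h(Y_i^+)-h(Y_i^-)\big)^2=O(n)\,\mathcal E(h).$$

The function $\tilde h(x)=\mathbb E[h(Y)\mid X=x]$ is continuous, and multilinear on each grid cell. Inside a cell,
$$\partial_i\tilde h(x)=M\,\mathbb E[h(Y_i^+)-h(Y_i^-)\mid X=x].$$
So Lemma 3.6 gives $\mathrm{Var}\,\tilde h(X)\le ne^\beta M^2V$. The Efron–Stein inequality, applied to the independent roundings, gives $\mathbb E\,\mathrm{Var}(h(Y)\mid X)\le V$. Adding these bounds,
$$\mathrm{Var}_\mu h=O(\mathrm{Var}\,h(Y))=O(n^2M^2e^\beta)\,\mathcal E(h).$$
The inverse spectral gap is therefore $O(n^2M^2e^\beta)$. Also, $\min\mu\ge e^{-\alpha}(2M)^{-n}$. By the spectral bound on mixing time ([11], Chapter 12), from any starting point the chain is within total variation distance $\xi$ of $\mu$ after
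$$O\big(n^2M^2e^\beta(\alpha+n\ln(2M)+\ln(1/\xi))\big)$$
steps.

Finally, we use the usual product estimator. Let $J=\lceil\alpha\rceil$ and $Z_j=\sum_yw(y)F(y)^{j/J}$, so that $Z_0=M^n$ and $Z_J=Z$. Each $F^{j/J}$ satisfies (1) and (2), so we can sample from the corresponding grid distribution. The ratio $Z_{j+1}/Z_j$ is the mean of $F^{1/J}$ under that distribution, and $F^{1/J}$ varies by a factor of at most $e$ over $C$. By Hoeffding's inequality, $\mathrm{poly}(\alpha/\epsilon)$ samples estimate all $J$ ratios within a factor $e^{\epsilon/(2J)}$ each, with the required probability. Their product estimates $Z/M^n$. Polynomially many bits of precision suffice throughout. ∎

**Proposition 3.8.** *Let $k$ be an integer with $1\le k<\beta$ and $k\le n/4$. There is an $R$-approximation algorithm that runs in time $O^*(e^k)$, with*
$$\ln R=\frac n2\,\psi(\beta/k)+O\big(\beta\sqrt{n/k}\big)=O(n\beta/k).$$
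*The implied constants in this bound are absolute.*

*Proof.* Write $\varphi(s)=\ln I(F^s)$. In this proof $T=\beta/k$. Choose a rational $\sigma$ with $\frac12\sqrt{k/n}\le\sigma\le\sqrt{k/n}$, and put
$$\theta=1/T,\qquad\theta'=(1-\sigma)\theta,\qquad\lambda=\frac{\sigma\theta}{1-\theta'}.$$
Then $\theta=\lambda+(1-\lambda)\theta'$, $\ 1/\lambda\le T/\sigma$, and $(1-\lambda)/\lambda=(T-1)/\sigma$. Define
$$A=\frac{\varphi(\theta)-(1-\lambda)\varphi(\theta')}{\lambda}.$$
Hölder's inequality gives $\varphi(1)\ge A$.

For the upper bound we adapt the argument of [5]. Let $H_s(x)=e^{sf(x/s)}$ on $sC$, and let $H_s=0$ elsewhere. Then $\int H_s=s^ne^{\varphi(s)}$. Take $x\in C$ and $x'\in\theta'C$, and put $z=\lambda x+(1-\lambda)x'$. The point $z/\theta$ is a convex combination of $x$ and $x'/\theta'$, with coefficients $\lambda/\theta$ and $(1-\lambda)\theta'/\theta$. So (2) gives
$$e^{\theta\beta}H_\theta(z)\ge H_1(x)^\lambda H_{\theta'}(x')^{1-\lambda}.$$
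By the Prékopa–Leindler inequality, the same inequality holds between the three integrals:
$$\theta\beta+n\ln\theta+\varphi(\theta)\ge\lambda\varphi(1)+(1-\lambda)\big(n\ln\theta'+\varphi(\theta')\big).$$
Since $\sigma\le1/2$, we have $-\ln(1-\sigma)\le\sigma+\sigma^2$. Rearranging,
$$\varphi(1)-A\le\frac{\theta\beta}\lambda+n\ln\theta+n\,\frac{1-\lambda}{\lambda}\ln\frac1{1-\sigma}\le n\psi(T)+\frac\beta\sigma+nT\sigma.$$
The last two terms are $O(\beta\sqrt{n/k})$.

Both $F^\theta$ and $F^{\theta'}$ satisfy (2) with $k$ in place of $\beta$. Lemma 3.7 estimates $\varphi(\theta)$ and $\varphi(\theta')$ within 1 in time $O^*(e^k)$. This gives an estimate $\hat A$ of $A$ with error at most $2/\lambda\le2\beta/\sigma$. We return $\hat A+\frac n2\psi(T)$ as the estimate of $\ln I(F)$. ∎

### 3.5 Choosing the Parameters

*Proof of Theorem 1.2.* Choose $T_0>1$ such that $\beta/k\ge T_0$ for large $n$, and put $c_0=T_0/\psi(T_0)$. The derivative of $\psi(x)/x$ is $(\ln x)/x^2\ge0$, so

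$$\beta/k\le c_0\,\psi(\beta/k). \tag{7}$$

The error term in Proposition 3.8 is therefore $O(\rho\sqrt{k/n})=o(\rho)$. This proves (a).

For (b), fix $\eta>0$ with $(1-2\eta)T_0>1$ and $2\eta c_0\le\delta/2$. Let $\Phi$ be a $q$-CNF formula with $N$ variables. By scanning $n=1,2,\dots$ and using $k(n+1)/k(n)\to1$, we find $n$ with
$$k(n)=(1-\eta+o(1))N\ln2.$$
The assumptions on $k$ give $N=o(n)$ and $n=2^{o(N)}$, so $m=o(N)$. By (3), for large $N$ we have $K\le k/(1-2\eta)\le n/2$. Thus $T=\beta/K\ge(1-2\eta)\beta/k>1$.

On $[1,\infty)$ we have $0\le\psi'\le1$. Together with (7), this gives
$$\psi(T)\ge\psi(\beta/k)-2\eta\beta/k\ge(1-\delta/2)\,\psi(\beta/k).$$
By (7) again, $2\beta+2=o(n\psi(\beta/k))$. Hence (6) holds with $\ln R=(1-\delta)\rho$.

By Proposition 3.5, an algorithm as in (b) would decide $q$-SAT in time $e^k\,\mathrm{poly}(n,|\Phi|)=2^{(1-\eta+o(1))N}$. Since $\eta$ does not depend on $q$, this contradicts SETH. Only one value of $q$ is needed for the contradiction, and for it $t$ is polynomial in $n$. ∎

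For the corollaries, note that $\psi(T)\ge T/2$ when $T\ge8$. As $\beta=KT$,

$$n\psi(T)-2\beta-2\ge nT/4-2\qquad\text{if }T\ge8\text{ and }K\le n/8. \tag{8}$$

*Proof of Corollary 1.3.* For the lower bounds, take $T=8n^{d-1}$ and $\beta=KT$. Then $\alpha=8n^{d+2}\le n^{d+3}$. If $K\le n/8$, then (8) shows that (6) holds with $R=2^{n^d}$.

For (a), let $n=N^c$ with an integer $c>\max(1,1/\delta)$. By (3), $K\le N$ for large $N$, so $K\le n/8$ and $\beta\le n^{d-1+\delta}$. The reduction takes polynomial time.

For (b), let $n=8N$. Then $K\le n/8$ and $\beta\le n^d$ for large $N$. Time $O^*(2^{o(\beta^{1/d})})$ would decide 3-SAT in time $2^{o(N)}$.

For the algorithms, let $k=\lceil c_1\beta/n^{d-1}\rceil$, where $c_1$ is a large absolute constant. Suppose first that $k\le n/4$. We achieve the ratio $2^{n^d}$ in time $O^*(e^k)$, by Proposition 3.8 if $k<\beta$ and by Lemma 3.7 otherwise. In this case $\beta=O(n^d)$, so $k=O(\beta^{1/d})$. If $\beta=O(n^{d-1}\log n)$, then $k=O(\log n)$ and the time is polynomial.

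Suppose instead that $k>n/4$. Then $n=O(\beta^{1/d})$. We compute the sum $Z$ of Lemma 3.7 directly, with $\epsilon=1$. Since $\alpha\le n^{d+3}$, this sum has $2^{O(n\log n)}=2^{O(\beta^{1/d}\log\beta)}$ terms. ∎

*Proof of Corollary 1.4.* For the algorithm, apply Proposition 3.8 with $k=\lceil c_2\ln n\rceil$, where $c_2$ is large in terms of $\delta$.

For the lower bound, suppose that a polynomial-time algorithm achieves $\ln R=o(n\beta/\ln n)$. Fix $\eta\in(0,1)$. Given a 3-CNF formula with $N$ variables, take $n=\lceil2^{\eta N}\rceil$. By (3), $K\le(3/\eta)\ln n$ for large $N$. Thus $T\ge\eta\beta/(3\ln n)\to\infty$, and (8) implies (6) for large $N$. Proposition 3.5 then decides 3-SAT in time $n^{O(1)}=2^{O(\eta N)}$, with an implied constant that does not depend on $\eta$. As $\eta$ is arbitrary, this contradicts ETH. ∎

## 4 Conclusions

Under SETH, and in the range covered by Theorem 1.2, the optimal approximation ratio in time $O^*(e^k)$ is now known up to a factor $1+o(1)$ in its logarithm. The lower bound holds for functions that are within $\beta$ of a concave function at every point, while the algorithm needs only the weaker condition (2).

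If $f$ is available only through an evaluation oracle, Theorem 1.2(b) holds without any hypothesis. Fix a good labeling, and treat $\Phi'$ as an unknown predicate with at most one solution. Each evaluation of $f$ consults the predicate at most $L$ times, while deciding whether it has a solution takes $\Omega(2^N)$ randomized queries.

Two questions remain open. The first is the exact trade-off when $k$ is proportional to $n$, where the error terms in Propositions 3.5 and 3.8 are no longer negligible. The second is whether the hardness in Corollary 1.3(a) holds under deterministic reductions. Our construction needs a unique satisfying assignment, because the maximum of two of our cones can be far from concave.
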